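# $k$LOO: The black-box price of a stronger subproblem oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$FW algorithm of Ding, Fan and Udell replaces the linear optimization oracle (LOO) of Frank–Wolfe by an oracle, $k$LOO, that returns the $k$ best vertices of a polytope. This paper studies the worst-case number of LOO calls needed to implement it. For 0/1 polytopes in $\mathbb R^n$, Lawler's procedure from 1972 uses $O(nk)$ calls. We prove that, for $2\le k\le \mathrm{poly}(n)$, this is optimal if and only if $k$ stays within a constant factor of an integer power of $n$. Between consecutive powers, a randomized algorithm uses $o(nk)$ expected calls, but no algorithm saves more than a factor $O(\log^3 n)$. For polytopes with vertices in $\{0,1,2\}^n$, already $2$LOO needs $\Omega(2^n/\sqrt n)$ calls. The lower bounds hold even if each call may project onto the polytope, and they apply to every black-box method that computes the first iterate of $k$FW.

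## 1 Introduction

Let $f$ be a smooth convex function and $\Omega\subseteq\mathbb R^n$ a polytope. We are interested in the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in\Omega. \tag{1}
$$

The Frank–Wolfe method (FW) accesses $\Omega$ only through a *linear optimization oracle* (LOO), which returns a vertex minimizing $\langle y,v\rangle$ for a given $y$.

**$k$FW and its two subproblems.** Each iteration of the $k$FW algorithm of Ding, Fan and Udell [DFU20] has two steps.

1. *$k$LOO:* find the $k$ vertices with the smallest values of $\langle y,v\rangle$, where $y=\nabla f(x_t)$.
2. *$k$DS:* minimize $f$ over the convex hull of these vertices and $x_t$.

They prove that $k$FW solves (1) in finitely many iterations on every polytope. The assumptions are strict complementarity, quadratic growth, and $k\ge r_\star$, where $r_\star$ is the number of vertices of the optimal face.

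**The cost of an iteration.** That theorem counts iterations. To control their cost, the authors restrict attention to special polytopes on which $k$LOO is at most $k$ times as expensive as LOO [DFU20, Section 2.1]. Can this restriction be removed, so that $k$FW is available wherever FW is?

For polytopes with vertices in $\{0,1\}^n$, Lawler's procedure [Law72] implements $k$LOO with $O(nk)$ LOO calls. We know of no better general bound. On the other hand, if the order does not matter, the vertices can be listed with $O(1)$ calls each on average [FHM+26]. So one might hope to remove the factor $n$.

**Our key insight: crowded neighborhoods.** To certify a list of vertices, an algorithm must exclude the cheap neighbors of each listed vertex. One call can do this for several vertices at once, unless they crowd around a common center, as in a Hamming ball. Our main observation is that this obstruction is rigid:

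> *Each level of crowding multiplies the number of vertices by about $n$, so crowding at every level is possible only when $k$ is close to a power of $n$.*

**Computational cost of $k$LOO.** Table 1 summarizes the results.

- *0/1 polytopes:* For polynomially bounded $k\ge2$, the factor $n$ is necessary up to logarithms. Lawler's bound is tight at $k=2,n,n^2,\dots$, and is not tight at $k=n^{1/2},n^{3/2},\dots$ (Theorems 4 and 5).
- *Three values per coordinate:* The second best vertex can require exponentially many calls (Theorem 6).
- *$k$FW itself:* The same lower bounds hold for computing one iterate, on instances that satisfy all assumptions of the finite convergence theorem (Theorem 8).

| Vertices in | Range of $k\ge 2$ | Lower bound | Upper bound |
|---|---|---|---|
| $\{0,1\}^n$ | $k=O(\log n)$ | $\Omega(n)$ | $O(n)$ |
| $\{0,1\}^n$ | $\log n\le k\le n^{1-\eta}$ | $\Omega\big(nk/(\log n\,\log^2k)\big)$ | $O(nk/\log n)$ |
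| $\{0,1\}^n$ | $k=\Theta(n^r)$ | $\Omega(nk)$ | $O(nk)$ [Law72] |
| $\{0,1\}^n$ | $n^r\ll k\ll n^{r+1}$ | $\Omega(nk/\log^3n)$ | $o(nk)$ |
| $\{0,1,2\}^n$ | $k=2$ | $\Omega(2^n/\sqrt n)$ | $2^n\,\mathrm{poly}(n)$ |

*Table 1: Worst-case expected number of LOO calls for one $k$LOO. The integer $r\ge0$ and the number $\eta>0$ are fixed.*

**Paper organization.** Section 2 describes our implementation of $k$LOO. Section 3 states the guarantees and gives the short proofs. Section 4 discusses related work. The longer proofs are in the appendices.

**Notation.** We write $\log$ for $\log_2$. The *weight* of $x$ is $\langle\mathbf 1,x\rangle$. For $J\subseteq[n]$, the projections of a point $x$ and a set $P$ onto the coordinates in $J$ are $x_J$ and $P_J$. A *subcube* is obtained from the Boolean cube by fixing some coordinates, and $\operatorname{cube}(P)$ is the smallest subcube containing $P$.

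## 2 Implementing $k$LOO on 0/1 polytopes

We first give a plain method with $nk+1$ calls, and then explain how to share its queries.

### 2.1 One coordinate at a time

**Subcube queries.** Perturb $y$ so that it takes distinct values on $\{0,1\}^n$ and preserves all strict comparisons. This orders the vertices. A *query* asks for the first vertex in a given subcube, if there is one. It takes one LOO call, with large penalties on the fixed coordinates.

**Leaders.** For $J\subseteq[n]$, group the vertices into *$J$-classes* according to $x_J$. The first vertex of each class is its *$J$-leader*. Let $R(J)$ consist of the first $k$ of the $J$-leaders, or all of them if there are fewer. One call gives $R(\emptyset)$, and our goal is $R([n])$.

**The plain step.** To add a coordinate $i\notin J$, query the subcube

$$
\{x: x_J=s_J,\ x_i\ne s_i\}\qquad\text{for each } s\in R(J). \tag{2}
$$

Old leaders remain leaders, and each new leader comes after the old leader of its $J$-class. Hence $R(J\cup\{i\})$ consists of the first $k$ vertices among $R(J)$ and the answers.

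### 2.2 Sharing queries

Call a vertex *$J$-relevant* if it does not come after the $k$-th element of $R(J)$. If $|R(J)|<k$, every vertex is $J$-relevant. The $J$-leader of a $J$-relevant vertex belongs to $R(J)$. Also, for $J'\supseteq J$, every element of $R(J')$ is $J$-relevant.

**Algorithm 1: $k$LOO with shared queries**

*Input:* $k$, a block size $g$, a batch length $b$, and a rule for choosing blocks.

1. Order the coordinates uniformly at random. Compute $R(\emptyset)$, and add the first $\lceil n/g\rceil$ coordinates by plain steps.
2. While at least $b$ coordinates remain, run a *batch*. Let $J$ be the set of coordinates added so far. Without looking at the order of the others, choose disjoint *blocks* $P\subseteq R(J)$ of size at most $g$. For each of the next $b$ coordinates $i$, let $J'$ be the set of coordinates before $i$, and do the following.
   - **Test:** For each block $P$ and each $a\in\{0,1\}$ with $P'=\{s\in P:s_i=a\}$ nonempty, query $\{x: x_{J'}\in\operatorname{cube}(P'_{J'}),\ x_i\ne a\}$. The test *fails* if it returns a $J$-relevant vertex.
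   - **Update:** Take the plain step from $J'$ to $J'\cup\{i\}$. Omit the query for $s$ if $s$ belongs to a set $P'$ whose test did not fail.
3. Add the remaining coordinates by plain steps, and return $R([n])$.

The subcube tested for $P'$ contains the subcubes (2) of all its members. So an omitted query could not have returned a $J$-relevant vertex, and Algorithm 1 is always correct.

## 3 Theoretical guarantees

We begin with the oracle model and the condition behind all our lower bounds. The theorems follow.

### 3.1 Oracle model and hiding condition

A *convex oracle* returns a minimizer over $\Omega$ of any differentiable convex function submitted to it, and returns a vertex if the function is linear. It includes LOO and Euclidean projection as special cases. Algorithms access $\Omega$ only through their oracle, and must work however it breaks ties.

**Definition 1 (Cost of $k$LOO).** $Q(n,k)$ is the smallest worst-case expected number of LOO calls made by a randomized algorithm that always computes $k$LOO correctly on 0/1 polytopes in $\mathbb R^n$. $\underline Q(n,k)$ is the same quantity when the algorithm has a convex oracle and may err with probability $1/3$.

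Thus $\underline Q(n,k)\le Q(n,k)\le nk+1$. We prove lower bounds for $\underline Q$ and upper bounds for $Q$.

**Definition 2 (Hiding pair).** Let $\Omega\subseteq[0,2]^n$ be a polytope, and let $H$ be a finite set of points outside $\Omega$, all of the same weight. The pair $(\Omega,H)$ is *$(k,\mu)$-hiding* if:

- (i) for each $h\in H$, the vertices of $\Omega_h=\operatorname{conv}(\Omega\cup\{h\})$ are $h$ and the vertices of $\Omega$;
- (ii) exactly $k-1$ vertices of $\Omega$ are no heavier than the points of $H$, and $\Omega$ has a unique heaviest vertex, which is heavier than they are;
- (iii) the convex hull of any $\mu+1$ points of $H$ meets $\Omega$.

Condition (i) is automatic for 0/1 points.

**Lemma 3.** *Let $(\Omega,H)$ be $(k,\mu)$-hiding. Suppose an algorithm with a convex oracle finds the $k$-th smallest vertex weight with probability at least $2/3$, on $\Omega$ and on every $\Omega_h$. Then it makes at least $|H|/(3\mu)$ expected calls on $\Omega$.*

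*Proof.* Fix an oracle for $\Omega$. Say that a call $\psi$ with answer $x$ *exposes* $h$ if $\langle\nabla\psi(x),h-x\rangle<0$. This open halfspace misses $\Omega$, so by (iii) a call exposes at most $\mu$ points.

If the call does not expose $h$, then $x$ is also a valid answer for $\Omega_h$. Let the oracle for $\Omega_h$ return $x$ in that case.

Run the algorithm on $\Omega$ and $\Omega_h$ with the same random bits. Both runs are correct with probability at least $1/3$. By (ii) their outputs then differ, so the run on $\Omega$ has exposed $h$. Summing over $h$ gives the claim. ∎

### 3.2 Guarantees for $k$LOO

Our main theorem identifies the polynomially bounded $k$ for which Lawler's bound can be improved.

**Theorem 4.** *Fix an integer $r\ge0$.*

- *(a) For every fixed $\rho\ge1$, if $k\ge2$ and $n^r/\rho\le k\le\rho n^r$, then $\underline Q(n,k)=\Omega(nk)$.*
- *(b) For every $\varepsilon>0$ there is a $\rho$ such that $Q(n,k)\le\varepsilon nk$ whenever $\rho n^r\le k\le n^{r+1}/\rho$.*

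*Consequently, for $2\le k(n)\le n^{O(1)}$, we have $Q(n,k)=\Theta(nk)$ if and only if $\min_{r\in\mathbb Z_{\ge0}}|\log(k/n^r)|$ is bounded.*

*Proof.* Part (b) is proved in Appendix B.3. For (a), let $N=\lfloor n/(2\rho)\rfloor$, and consider the 0/1 points supported on the first $N$ coordinates. For large $n$, fewer than $k$ of them have weight at most $r$.

Delete a set $H$ of points of weight $r+1$ so that exactly $k-1$ points of weight at most $r+1$ remain. Let $\Omega$ be the convex hull of all the undeleted points. Then

$$
|H|\ge\binom N{r+1}-k=\Omega(nk).
$$

For distinct $h,h'\in H$ we have $h+h'=(h\wedge h')+(h\vee h')$. The two points on the right have weights at most $r$ and at least $r+2$, so both lie in $\Omega$. Hence $(\Omega,H)$ is $(k,1)$-hiding, and Lemma 3 applies. ∎

The next theorem bounds the possible saving. Its two parts are proved in Appendices A and B.2.

**Theorem 5.**

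- *(a) If $2\le k\le2^{n^{1/4}}$, then*
$$
\underline Q(n,k)=\Omega\left(n+\frac{nk}{\log n\,\log^2(2+k/\log n)}\right).
$$
- *(b) For every fixed $\eta>0$, if $k\le n^{1-\eta}$, then $Q(n,k)=O(n+nk/\log n)$.*

*In particular, in the range of (a), $Q(n,k)=\Theta(n)$ if and only if $k=O(\log n)$.*

So $\log n$ vertices cost, up to a constant, the same as two. One more value per coordinate changes the cost completely.

**Theorem 6.** *For $n\ge2$, computing $2$LOO on polytopes with vertices in $\{0,1,2\}^n$ takes at least $\frac13\binom n{\lfloor n/2\rfloor}$ expected calls in the worst case. This holds with a convex oracle and error probability $1/3$.*

*Proof.* Let $H$ consist of the 0/1 points of weight $w=\lfloor n/2\rfloor$. Put

$$
S=\{h+h':h,h'\in H,\ h\ne h'\},\qquad \Omega=\operatorname{conv}\big(S\cup\{0,\,2\cdot\mathbf 1\}\big).
$$

Suppose some $h\in H$ were a convex combination of these generators. It has a zero coordinate, so the combination does not use $2\cdot\mathbf 1$. Comparing weights then gives $2h\in\operatorname{conv}(S)$. This is impossible, because $2h$ is a vertex of $[0,2]^n$ and is not in $S$. Hence $h\notin\Omega$, and $h$ is a vertex of $\Omega_h$.

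The points $0$ and $2\cdot\mathbf 1$ are vertices of $\Omega_h$. Any other vertex $v$ of $\Omega$ is an integer point of weight $2w\le n$ different from $\mathbf 1$, so it has a zero coordinate. A representation of $v$ by the generators of $\Omega_h$ therefore avoids $2\cdot\mathbf 1$. By weight, it uses only points of $S$, so $v$ remains a vertex.

This proves (i). Condition (ii) holds with $k=2$. Condition (iii) holds with $\mu=1$, since $(h+h')/2$ is the midpoint of $0$ and $h+h'$. Apply Lemma 3. ∎

**Remark 7 (The exponent is sharp).** Let $v$ be a best vertex. One LOO call optimizes over each of the at most $2n$ faces $\{x_i=a\}$ with $a\in\{0,2\}\setminus\{v_i\}$. A vertex $u$ in none of them has $u_i\in\{v_i,1\}$ for all $i$, which leaves at most $2^n$ candidates. With $\mathrm{poly}(n)$ LOO calls, one can test a candidate for membership and, if it is a member, write it as a convex combination of vertices [GLS88, Chapter 6]. This decides whether it is a vertex, so $2^n\mathrm{poly}(n)$ calls suffice.

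### 3.3 Consequences for $k$FW

One could try to compute the next iterate without listing the $k$ best vertices. This does not avoid the lower bounds.

**Theorem 8.** *The lower bounds of Theorems 4–6 also hold, in dimension $n+1$, for computing the first iterate of $k$FW. The starting point and the convex quadratic objective are known to the algorithm. Every instance satisfies strict complementarity, quadratic growth, and $r_\star=1\le k$.*

*Proof.* Each bound comes from a hiding pair. Replace $\Omega$, and likewise each $\Omega_h$, by the pyramid with base $\Omega\times\{0\}$ and apex $x_0=(0,1)$. Conditions (i) and (iii) are preserved. With $M=2n+2$, define

$$
f(x,z)=\tfrac12\big(\langle\mathbf 1,x\rangle+Mz-M+1\big)^2+M^2z.
$$

Since $\nabla f(x_0)=(\mathbf 1,M+M^2)$, the $k$LOO step returns the $k$ lightest vertices of the base.

For a base point $x$ of weight $a\in[0,2n]$, the derivative of $z\mapsto f((1-z)x,z)$ on $[0,1]$ is at least $M^2-(M-1)M>0$. Its value at $z=0$ is $\frac12(M-1-a)^2$, which decreases in $a$. So $k$DS returns a base point whose weight is the $k$-th smallest vertex weight of the base. The proof of Lemma 3 now applies unchanged.

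The same computation shows that the solution $x_\star$ is the heaviest base vertex. The gradient there is $(-\alpha\mathbf 1,M^2-\alpha M)$ with $0<\alpha<M$. Among the vertices, $x_\star$ is the unique minimizer of this linear function, by some gap $\delta>0$. This is strict complementarity with $r_\star=1$.

Finally, write a feasible point as $p=(1-\lambda)x_\star+\lambda u$, with $u$ in the hull of the other vertices. If $D$ is the diameter, then $f(p)-f(x_\star)\ge\lambda\delta\ge\delta\|p-x_\star\|^2/D^2$. ∎

### 3.4 Limitations

The lower bounds concern the worst case under oracle access. They do not affect the simplex, the $\ell_1$ ball, or other sets with a dedicated $k$LOO. They also do not exclude finitely convergent methods whose iterates differ from those of $k$FW.

The upper bounds are randomized and count only oracle calls. In Theorem 4(b), our $\rho$ grows very quickly with $r$ and $1/\varepsilon$.

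## 4 Conclusion and discussion

The restriction of $k$FW to structured polytopes cannot be removed by a general reduction to LOO. On 0/1 polytopes, with polynomially bounded $k\ge2$, one iteration costs $nk$ calls up to logarithmic factors. With three values per coordinate it can cost exponentially many, even if each call solves an instance of (1) exactly.

**Related work and comparison.** Lawler's procedure generalizes Murty's ranking of assignments [Mur68]. Angulo, Ahmed, Dey and Kaibel [AADK15] cover the complement of $k$ points of the cube by $nk$ subcubes, and show that forbidding one vertex of a general tractable polytope can make optimization NP-hard. They also place a hard set between two adjacent layers of the cube, as we do in Theorem 4(a). Our lower bounds are unconditional and count calls. For $\mu=1$, condition (iii) is the hiding set condition of Kaibel and Weltge [KW15].

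Merino and Mütze [MM24] list the vertices of a 0/1 polytope with $O(\log n)$ calls each, and [FHM+26] reduces this to amortized $O(1)$. Theorem 5(a) rules out such bounds for listing in order of cost.

The closest earlier work treats a static problem: the number of terms in a disjunctive normal form (DNF) with $k$ known zeros; see [MTZ06]. For almost all zero sets, Zhuravlev and Kogan [ZK85] obtain $O(nk/\log n)$ terms, and Kogan [Kog87] proves a lower bound of $\Omega(nk/(\log n\log nk))$. We take from this literature the idea of handling about $\log n$ points together. We also use the idea, due to Dyakonov [Dya01], of taking neighbors of the zeros as hard points. In our setting the points are arbitrary and initially unknown, and a lower bound must handle halfspaces as well as subcubes.

Granin and Maximov [GM15] state a worst-case DNF bound of $\Omega(nk\log n/\log k)$, using a layer of the cube as the zero set. That example requires $k$ to be a binomial coefficient, and the bound does not extend between the powers of $n$. Indeed, the proof of Theorem 4(b) works for any total order. If the zeros are ranked first and the algorithm finds the best $k+1$ points of the cube, its queries that avoid the zeros must cover all other points.

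**Future work.** A gap of order $\log^2k$ remains in Theorem 5. We also do not know whether Theorem 4(b) holds for deterministic algorithms.

## References

- [AADK15] G. Angulo, S. Ahmed, S. S. Dey, V. Kaibel. Forbidden vertices. *Math. Oper. Res.* 40, 2015.
- [DFU20] L. Ding, J. Fan, M. Udell. $k$FW: A Frank-Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142, 2020.
- [Dya01] A. G. Dyakonov. Realization of a class of Boolean functions with a small number of zeros by irredundant disjunctive normal forms. *Zh. Vychisl. Mat. Mat. Fiz.* 41(5), 2001.
- [FHM+26] J. Fink, P. Hladík, A. Merino, O. Mička, T. Mütze. Faster and simpler traversal of 0/1-polytopes. arXiv:2607.17590, 2026.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- [GM15] S. S. Granin, Yu. V. Maximov. Complexity of disjunctive normal forms and the Shannon semi-effect in some subclasses of Boolean functions (in Russian). arXiv:1501.03444, 2015.
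- [Har76] S. Hart. A note on the edges of the $n$-cube. *Discrete Math.* 14, 1976.
- [Kog87] A. Yu. Kogan. On lower bounds for the complexity of disjunctive normal forms of Boolean functions with a small number of zeros. *Zh. Vychisl. Mat. Mat. Fiz.* 27(12), 1987.
- [KW15] V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154, 2015.
- [Law72] E. L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.* 18, 1972.
- [MM24] A. Merino, T. Mütze. Traversing combinatorial 0/1-polytopes via optimization. *SIAM J. Comput.* 53, 2024.
- [MTZ06] D. Mubayi, G. Turán, Y. Zhao. The DNF exception problem. *Theoret. Comput. Sci.* 352, 2006.
- [Mur68] K. G. Murty. An algorithm for ranking all the assignments in order of increasing cost. *Oper. Res.* 16, 1968.
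- [RR22] C. Rashtchian, W. Raynaud. Edge isoperimetric inequalities for powers of the hypercube. *Electron. J. Combin.* 29, 2022.
- [Sei93] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry.* Springer, 1993.
- [ZK85] Yu. I. Zhuravlev, A. Yu. Kogan. Realization of Boolean functions with a small number of zeros by disjunctive normal forms and related problems. *Dokl. Akad. Nauk SSSR* 285(4), 1985.

## Appendix A. Proof of Theorem 5(a)

Assume that $n$ is large. For $k\le n/2$, the construction of Theorem 4(a) with $r=0$ and $N=n$ gives $\underline Q\ge(n-k+2)/3$. For $k>n/2$, the second term of the claimed bound dominates. So it remains to prove that term for $k\ge40\ln n$.

Let $N=\lfloor(k-1)/2\rfloor$, and let $t\ge1$ be the largest integer with $N\ge8t2^t\ln n$. Then $N<32t2^t\ln n$. Put $\mu=\lceil768t^2\ln n\rceil$ and $w=\lfloor n/2\rfloor$. Independently and uniformly, draw $N$ *heavy* 0/1 points of weight $w$ and $N$ *light* 0/1 points of weight $w-\mu$.

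**Properties of the sample.** A *pattern* assigns values to $t$ coordinates. With positive probability:

1. every pattern is matched by a light point;
2. every pattern is matched, up to one error, by at most $\mu$ heavy points;
3. the heavy points have pairwise Hamming distance greater than $2$.

To see this, reveal the $t$ coordinates of a sampled point one at a time. Each takes its prescribed value with conditional probability $\frac12(1+O((\mu+t)/n))$. Since $t\le n^{1/4}$, we have $t(\mu+t)=o(n)$. Thus a point matches a pattern with probability between $2^{-t-1}$ and $2^{1-t}$.

For a fixed pattern, property 1 fails with probability at most $\exp(-N2^{-t-1})\le n^{-4t}$. The count in property 2 is binomial with mean at most $(t+1)2^{1-t}N\le\mu/6$. By Chernoff's bound it exceeds $\mu$ with probability at most $2^{-\mu}\le n^{-4t}$. There are at most $n^{2t}$ patterns. Property 3 fails with probability at most $N^2n^2/\binom nw=o(1)$.

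**The hiding pair.** Let $\Omega$ be the convex hull of the sampled points and all 0/1 points of weight at least $w+2$. Add further points of weight $w$ until exactly $k-1$ vertices have weight at most $w+1$. Set

$$
H=\{s+e_i: s\text{ heavy},\ s_i=0\}.
$$

Property 3 gives $|H|\ge Nn/2$. Only condition (iii) needs proof.

Take distinct $h_0,\dots,h_\mu\in H$. If two of them are $s+e_i$ and $s+e_j$, their midpoint is also the midpoint of the vertices $s$ and $s+e_i+e_j$.

Otherwise they come from $\mu+1$ distinct heavy points. By property 2, there are fewer than $t$ coordinates on which they all agree. By property 1, some light point $u$ agrees with them on those coordinates. Therefore

$$
v=\frac1\mu\Big(\sum_{j=0}^\mu h_j-u\Big)\in[0,1]^n,\qquad \langle\mathbf 1,v\rangle=w+1+\frac{\mu+1}\mu\ge w+2.
$$

The polytope $\{x\in[0,1]^n:\langle\mathbf 1,x\rangle\ge w+2\}$ has 0/1 vertices, so $v\in\Omega$. The average of the $h_j$ equals $(u+\mu v)/(\mu+1)$ and hence lies in $\Omega$.

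Lemma 3 gives $\underline Q\ge Nn/(6\mu)$. Since $t=O(\log(2+k/\log n))$, this is the claimed bound. ∎

## Appendix B. Analysis of Algorithm 1

### B.1 Lemmas on the cost of a batch

Say that $s\in R(J)$ *splits* at $i\notin J$ if the subcube (2) contains a $J$-relevant vertex. Let $\phi(s)$ be the fraction of coordinates $i\notin J$ at which $s$ splits. We bound these fractions by backwards analysis [Sei93].

**Lemma 9.** *Let $J$ be a uniformly random subset of $[n]$ of size $m$, with $1\le m<n$.*

- *(a) $\mathbb E\sum_{s\in R(J)}\phi(s)\le k\log(2k)/m$.*
- *(b) Suppose $4k\le m^{r+1}$, $m>(2r+4)!$ and $n-m\ge4g$. Then the expected number of $s\in R(J)$ with $\phi(s)\ge1/(2g)$ is at most $64(2r+5)g^2k/m$.*

*Proof.* (a) Choose $i\notin J$ uniformly, and let $J^+=J\cup\{i\}$. Let $Y$ be the projection onto $J^+$ of the first $2k$ of the $J^+$-leaders. These include all $J$-relevant $J^+$-leaders, because there are at most $2k$ of them and they form an initial segment.

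Each $s$ that splits at $i$ therefore gives its own edge of $Y$ in direction $i$. A subset $Y$ of the cube spans at most $\frac12|Y|\log|Y|$ edges [Har76]. Given $J^+$, the set $Y$ is fixed and $i$ is uniform in $J^+$. This proves (a).

(b) Choose distinct $i,i'\notin J$ uniformly. Let $J^+=J\cup\{i,i'\}$, and define $Y$ using the first $4k$ leaders.

Suppose $s$ splits at both coordinates. Relative to $s$, the relevant vertices of its class show on $(i,i')$ the pattern $00$, and either the pattern $11$ or both $10$ and $01$. Either way, $s$ gives its own pair of points of $Y$ that differ exactly in $\{i,i'\}$.

We claim that $Y$ has at most $(2r+5)(m+2)|Y|$ pairs at distance two; see [RR22] for more general bounds of this kind. If not, the graph of these pairs has a subgraph of minimum degree above $(2r+5)(m+2)$. From a fixed point of this subgraph, take $r+2$ steps without flipping any coordinate twice. This rule forbids at most $(2r+4)(m+2)$ edges at each step, so there are at least $m^{r+2}$ such walks. At most $(2r+4)!$ of them share an endpoint. Hence $|Y|>m^{r+1}$, a contradiction.

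Given $J^+$, the pair $\{i,i'\}$ is uniform. So the expected number of $s$ that split at both coordinates is at most $8(2r+5)k/m$. If $\phi(s)\ge1/(2g)$, then $s$ splits at both with probability at least $\phi(s)^2/2\ge1/(8g^2)$, because $(n-m)\phi(s)\ge2$. This proves (b). ∎

Consider a batch that starts from $J$, with $|J|=m$. Let $p$ be the number of blocks, and $U$ the number of elements of $R(J)$ in no block. Define

$$
\bar P=\{u\in R(J):u_J\in\operatorname{cube}(P_J)\},\qquad
\Gamma=2p+U+g\sum_P\sum_{u\in\bar P}\Big(2\phi(u)+\frac{2^g}b\Big).
$$

**Lemma 10.** *The expected number of calls in the batch, divided by $b$, is at most*

$$
\mathbb E\min\{3k,\Gamma\}+\frac{bk\log(2k)}m.
$$

*Proof.* Condition on $J$ and the blocks. Suppose a test for $P'\subseteq P$ fails at coordinate $i$ and returns $x$. Charge the failure to the $J$-leader $u$ of $x$, which lies in $\bar P$.

If $u$ does not split at $i$, then all $J$-relevant vertices of its class have $i$-th coordinate $x_i$. Every later test for the same $P'$ fixes that coordinate to the opposite value. So for each of the at most $2^g$ sets $P'$, at most one failure is charged to $u$ at a coordinate where $u$ does not split.

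In expectation $u$ splits at $b\phi(u)$ coordinates of the batch, and $P$ has at most two tests at each. Thus $P$ charges at most $2^g+2b\phi(u)$ expected failures to $u$. Each failure causes at most $g$ plain queries.

It follows that the tests and the queries for elements of $R(J)$ cost at most $b\Gamma$ in conditional expectation. They never cost more than $3kb$.

The remaining queries are for elements of $R(J')\setminus R(J)$. Each of these entered at an earlier step of the batch, through a split at that step. Applying Lemma 9(a) to each step bounds their expected number by $bk\log(2k)/m$. ∎

### B.2 Proof of Theorem 5(b)

Take $g=\lfloor\frac\eta2\log n\rfloor$ and $b=\lfloor n/\log^4n\rfloor$. In each batch, partition $R(J)$ arbitrarily into at most $\lceil k/g\rceil$ blocks. Since $\bar P\subseteq R(J)$, Lemmas 9(a) and 10 bound the expected cost per coordinate by

$$
\Big\lceil\frac kg\Big\rceil\Big(2+\frac{2gk\log(2k)}m+\frac{g2^gk}b\Big)+\frac{bk\log(2k)}m.
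$$

As $m\ge n/g$ and $2^gk\le n^{1-\eta/2}$, this is $O(1+k/g)$. The plain steps outside the batches cost $O(nk/g)$ in total. ∎

### B.3 Proof of Theorem 4(b)

For larger $k$, the blocks must be chosen with care. The next lemma, proved in Appendix C, supplies them.

**Lemma 11.** *For integers $r\ge0$, $g\ge2$ and $K\ge1$, there are $\rho_0\ge1$ and $\Lambda$ with the following property. Suppose $\rho_0m^r\le k\le m^{r+1}/\rho_0$, and let $R,Z\subseteq\{0,1\}^m$ satisfy $|R|\le k$ and $|Z|\le Kk/m$. Then there are disjoint blocks $P\subseteq R$ of size $g$, and points $z_P\notin Z$, such that:*

- *the blocks cover all but at most $k/g$ points of $R$;*
- *each point of $\{0,1\}^m$ lies in $\operatorname{cube}(P)\setminus\{z_P\}$ for at most $\Lambda$ blocks.*

Take $g=\max\{2,\lceil15/\varepsilon\rceil\}$, $K=64(2r+5)g^3$ and $b=\lfloor\sqrt n\rfloor$. Let $\rho\ge4\rho_0g^{r+1}$. The range of $k$ is empty unless $n\ge\rho^2$, so by increasing $\rho$ we may assume that $n$ is large. Every batch starts with $n/g\le m\le n-b$, so Lemmas 9(b) and 11 apply.

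**The rule for choosing blocks.** At the start of a batch, draw $\lceil\log^2n\rceil$ independent uniform coordinates outside $J$, using fresh randomness. Query (2) for each of them and each $s\in R(J)$. This takes $o(kb)$ calls and gives an empirical estimate of every $\phi(s)$.

Let $Z$ consist of the projections $s_J$ whose estimates are at least $1/g$. If $|Z|\le Kk/m$, use the blocks that Lemma 11 gives for $R(J)_J$ and $Z$. Otherwise use no blocks.

**The cost.** By Hoeffding's inequality and a union bound, all estimates are accurate to within $1/(2g)$ with probability at least $1-1/g$. By Lemma 9(b) and Markov's inequality, with probability at least $1-1/g$, at most $Kk/m$ elements have $\phi(s)\ge1/(2g)$.

When both events occur, $|Z|\le Kk/m$, and $\phi(s)\le2/g$ whenever $s_J\notin Z$. Also $p\le k/g$ and $U\le k/g$. Separate from each $\bar P$ the element that projects to $z_P$, if there is one. This gives

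$$
\Gamma\le\frac{3k}g+k\Big(\frac4g+\frac{2^g}b\Big)+g\Lambda\Big(2\sum_{s\in R(J)}\phi(s)+\frac{2^gk}b\Big).
$$

By Lemma 9(a), the right side has expectation $7k/g+o(k)$. Failure of either event adds at most $6k/g$ to $\mathbb E\min\{3k,\Gamma\}$. So by Lemma 10, a batch costs at most $13k/g+o(k)$ expected calls per coordinate.

The plain steps outside the batches cost $nk/g+o(nk)$. For large $n$, the total is at most $15nk/g\le\varepsilon nk$. ∎

## Appendix C. Sets whose size lies between two powers

A *decision tree* partitions $\{0,1\}^m$ into subcubes, its leaves, by branching on coordinates. No coordinate is repeated along a path. We call a family of sets, or *cells*, *separated* if they lie in distinct leaves of one decision tree.

The *center* of a cell is its coordinatewise majority, with ties broken arbitrarily. It lies in the leaf of the cell, so separated cells have distinct centers.

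A cell is *$g$-sparse* if it has at least $g$ points and, in each coordinate, fewer than $g$ of them differ from the center. Such a cell has at most $1+(g-1)m\le gm$ points.

If a cell with at least $g$ points is not $g$-sparse, some coordinate divides it into two parts with at least $g$ points each. Hence separated cells of size at least $g$ can be refined into separated $g$-sparse cells without losing any point.

### C.1 Finding small cells

**Lemma 12.** *For integers $r\ge0$, $g\ge2$ and $K\ge1$, there are $\rho\ge1$ and $c>0$ with the following property. Let $W\subseteq\{0,1\}^m$ satisfy $\rho m^r\le|W|\le m^{r+1}/\rho$. Then, for some $\beta\ge c$, the set $W$ contains separated cells of total size at least $\beta|W|$, each of size between $g$ and $\beta m/K$.*

*Proof.* We use induction on $r$. For $r=0$, take $\rho=\max\{g,K\}$, $\beta=1$, and the single cell $W$.

Let $r\ge1$, and define

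$$
q=8gK,\quad G=8gq2^q,\quad c_1=\tfrac12(4q)^{-2r},\quad c_2=\frac{2^{-4Gq-q-4}}q,\quad K'=\Big\lceil\frac{2gK}{c_1c_2}\Big\rceil.
$$

Let $\rho'$ and $c'$ be the constants for $(r-1,G,K')$, and take $\rho\ge2gK\rho'$. Since $m\ge\rho^2$, we may assume that $m$ is large by increasing $\rho$.

**Step 1: pass to the centers.** Refine $W$ into separated $g$-sparse cells. If the cells of size at most $m/(2K)$ contain half of $W$, we are done with $\beta=1/2$.

Otherwise, let $W'$ be the set of centers of the larger cells, and write $L_v$ for the cell with center $v\in W'$. Then

$$
\frac{|W|}{2gm}\le|W'|\le\frac{2K|W|}m,
$$

so the induction hypothesis applies to $W'$. For some $\beta'\ge c'$, it gives separated cells $V\subseteq W'$ with $G\le|V|\le\beta'm/K'$ and total size at least $\beta'|W'|$. Refine them to be $G$-sparse.

**Step 2: shorten the tree.** We show that cells holding a fraction $c_1$ of these points can be placed in distinct leaves of depth at most $m/q$.

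Delete the branches that contain no cell, and contract the nodes left with one child. At most $m^r$ leaves remain. Call a node *lopsided* if one child has less than a fraction $m^{-1/2}$ of the leaves below the node.

A path from the root enters the smaller child of a lopsided node at most $2r$ times. It contains at most $r\sqrt m\ln m$ nodes that are not lopsided, because each multiplies the number of leaves by at most $1-m^{-1/2}$.

Keep each lopsided node independently with probability $1/(4q)$, and otherwise replace it by its larger child. A leaf survives with probability at least $(4q)^{-2r}$. A surviving leaf only loses constraints, so it still contains its cell. Given survival, its expected depth is at most

$$
2r+r\sqrt m\ln m+\frac m{4q}\le\frac m{2q}.
$$

By Markov's inequality, each cell survives at depth at most $m/q$ with probability at least $c_1$. Fix an outcome in which these cells hold at least $c_1\beta'|W'|$ points.

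**Step 3: return to $W$.** Fix one of these cells $V$. Inside its leaf we construct separated cells of $W$, of sizes between $g$ and $|V|$, with total size at least $c_2m|V|$.

For $v\in V$ and $x\in L_v\setminus\{v\}$, call $\{a:x_a\ne v_a\}$ a *petal* of $v$. Each coordinate lies in fewer than $g$ petals of $v$. Hence at most $gm/q=m/(8K)$ petals have more than $q$ elements. Likewise, at most $m/(8K)$ petals contain a coordinate fixed by the leaf of $V$. Discard both kinds.

Since $|L_v|>m/(2K)$, at least $m/(8K)$ petals remain, and they cover at least $m/q$ coordinates. Say that $v$ *reaches* these coordinates. For each such $a$, choose a remaining petal $B(v,a)$ that contains $a$.

Let $z_a$ be the more common value of $v_a$ among the points $v\in V$ that reach $a$. Let $d_a$ count those that reach $a$ and have $v_a=z_a$. Then $\sum_ad_a\ge m|V|/(2q)$. Call $a$ *useful* if $d_a\ge|V|/(4q)$, so that

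$$
\sum_{a\text{ useful}}d_a\ge\frac{m|V|}{4q}. \tag{3}
$$

For useful $a$, at most $4Gq$ points of $V$ have $v_a\ne z_a$. Indeed, $V$ is $G$-sparse, so either fewer than $G$ points have $v_a\ne z_a$, or $d_a<G$ and then $|V|<4Gq$.

Toss an independent fair coin for each $v\in V$ and each coordinate. *Select* the points with heads. Let $A$ consist of the useful coordinates $a$ that have heads and satisfy $v_a=z_a$ for every selected $v$. Each useful $a$ lies in $A$ with probability at least $2^{-4Gq-1}$.

For $a\in A$, consider the selected points $v$ that reach $a$ and have $B(v,a)\cap A=\{a\}$. Let $W_a$ consist of the corresponding points of the cells $L_v$, obtained from $v$ by flipping $B(v,a)$. These points are distinct, and $|W_a|\le|V|$.

Each point of $W_a$ lies in the leaf of $V$, and on $A$ it differs from $z$ exactly at $a$. Branching on the coordinates of $A$ therefore separates the sets $W_a$.

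The event $a\in A$ depends only on the coin of $a$ and the coins of the points with $v_a\ne z_a$. Given this event, each of the $d_a$ points counted above contributes to $W_a$ with probability at least $2^{-q}$. It suffices that its own coin is heads and the other coordinates of its petal have tails. Hence

$$
\mathbb E\big[\,|W_a|\ \big|\ a\in A\,\big]\ge2^{-q}d_a\ge2^{-q}\frac G{4q}=2g.
$$

Discard the sets $W_a$ with fewer than $g$ points. By (3), the expected total size of the rest is at least

$$
\sum_{a\text{ useful}}2^{-4Gq-1}\big(2^{-q}d_a-g\big)\ge2^{-4Gq-q-2}\,\frac{m|V|}{4q}=c_2m|V|.
$$

Some outcome attains this bound.

**Conclusion.** Carry out Step 3 in every retained leaf, and put $\beta=c_1c_2\beta'/(2g)$. The resulting cells are separated. Their total size is at least $c_1c_2\beta'm|W'|\ge\beta|W|$, and each has size between $g$ and $\beta'm/K'\le\beta m/K$. So the lemma holds with $c=\min\{1/2,\ c_1c_2c'/(2g)\}$. ∎

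### C.2 Proof of Lemma 11

Let $\rho$ and $c$ be the constants of Lemma 12 for $(r,g,2gK)$, and put $\rho_0=g\rho$. We form blocks in rounds, for as long as the set $W\subseteq R$ of uncovered points has more than $k/g$ elements.

In each round, apply Lemma 12 to $W$ and refine the cells to be $g$-sparse. Their centers are distinct. So the cells whose centers lie in $Z$ contain at most

$$
\frac{Kk}m\cdot\frac{\beta m}{2gK}\le\frac{\beta|W|}2
$$

points. Discard these cells. Cut each remaining cell into as many blocks of size $g$ as possible, which covers at least half of it. For each block $P$, let $z_P$ be the center of its cell. The round covers at least $ck/(4g)$ new points, so there are at most $4g/c$ rounds.

Now fix a point $x$ and a round. The set $\operatorname{cube}(P)$ lies in the leaf of $P$, so only the blocks of one cell can have $x\in\operatorname{cube}(P)$. If $x$ is not the center of that cell, it differs from the center in some coordinate $a$. Then $P$ must contain one of the fewer than $g$ points of the cell that differ from the center at $a$.

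Thus $x\in\operatorname{cube}(P)\setminus\{z_P\}$ for fewer than $g$ blocks in each round, and $\Lambda=4g^2/c$ suffices. ∎
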